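# A Short Proof of the Asymptotic Normality of the Schennach–Wilhelm Model Selection Test

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Schennach and Wilhelm (2017) showed that, for iid data and smooth parametric models, a reweighted likelihood ratio statistic is asymptotically standard normal whenever two models fit equally well, whether or not they overlap, and diverges otherwise. We give a short proof of this theorem under a subset of its assumptions. The statistic is a Student-type ratio of vectors in the plane, and one Taylor expansion shows that estimation changes its numerator and denominator by bounded amounts. The same argument gives their uniform size and local power theorems if the parameter estimator is root-$n$ consistent along sequences of distributions. That hypothesis is absent from the original statements, and a counterexample shows that both are false without some addition.

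**KEYWORDS:** Sample-splitting; Self-normalized sum; Uniform size control; Vuong test

## 1. Introduction

Researchers often have to decide which of two imperfect likelihoods describes their data better. Vuong (1989), building on the theory of misspecified models (White 1982), turned this question into a test of equal Kullback–Leibler (KL) distance from the truth. His studentized likelihood ratio is asymptotically normal unless the best approximations in the two models coincide, in which case its variance vanishes. Remedies for this degeneracy include corrected statistics or critical values (Shi 2015; Liao and Shi 2020), added noise (Hsu and Shi 2017) and, in related problems, sample-splitting (Yatchew 1992; Whang and Andrews 1993).

Schennach and Wilhelm (2017), henceforth SW, give different weights to odd and even observations. Their Theorem 1 states that the resulting statistic is asymptotically standard normal under the null, degenerate or not, and diverges under the alternative. Their Theorems 2 and 3 concern uniform size and local power. Brück, Fermanian, and Min (2024) carried the construction over to the maximum mean discrepancy.

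In this article, we prove SW's Theorem 1 at full strength from one observation. If the difference and the sum of the two log-likelihoods are suitably scaled and treated as a vector in the plane, the numerator of the statistic is a linear function of these vectors and the denominator is a Euclidean seminorm of them. With known parameters, a single fourth-moment ratio controls both. With estimated parameters, a single expansion and the triangle inequality control both. The proof never asks whether the models overlap, and it uses the central limit theorem once.

By comparison, SW describe their method as securing Lyapounov's condition for several components of the statistic. Their hypotheses include nondegenerate variances for the scores and the squared log-likelihoods, envelopes for products of log-likelihoods and scores and, for uniformity, a bound on the log-likelihood ratio in terms of its own root mean square. Our argument needs none of these. It also needs no limiting distribution for the parameter estimator and no separate expansion of the variance estimator. This comparison rests on the published article, as the proofs in its supplement were not available to us. We know of no other proof.

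The use of Lyapounov's theorem along sequences of distributions follows SW, and before them Lehmann and Romano (2005, sec. 11.4.2). The second-order expansion of the log-likelihood is classical (Vuong 1989), as is the estimation rate in Lemma 1, which we prove for completeness.

We cannot prove SW's Theorems 2 and 3 as printed, because they are false: within their class of distributions, the null rejection probability can tend to one. We prove both under the added hypothesis that the estimator is root-$n$ consistent along sequences of distributions, and we give primitive conditions for that hypothesis. Theorem 1 needs no addition.

All proofs appear in the supplementary materials that follow Section 5.

## 2. Setup

Models $k=A,B$ consist of densities $f_k(\cdot;\theta_k)$, $\theta_k\in\Theta_k$, with respect to a $\sigma$-finite measure $\mu$ on a Polish space $\mathcal X$. Let $\theta:=(\theta_A',\theta_B')'\in\Theta:=\Theta_A\times\Theta_B\subset\mathbb R^p$ and $\ell_k:=\ln f_k$. We stack the log-likelihoods, scores and Hessians as

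$$
\ell(x;\theta):=\begin{pmatrix}\ell_A(x;\theta_A)\\ \ell_B(x;\theta_B)\end{pmatrix},\qquad
g(x;\theta):=\begin{pmatrix}\nabla_{\theta_A}\ell_A(x;\theta_A)\\ \nabla_{\theta_B}\ell_B(x;\theta_B)\end{pmatrix},\qquad G:=\nabla_\theta g .
$$

The vector $h$ lists all entries of $\ell$, $g$ and $G$, and $F(x):=\sup_{\theta\in\Theta}\|h(x;\theta)\|$. Norms of vectors and matrices are Euclidean. The averages of $g$ and $h$ over the sample $X_1,\dots,X_n$ are $\hat g(\theta)$ and $\hat h(\theta)$. As in SW, $n$ is even.

The pseudo-true value $\theta^*=\theta^*(P)$ is the unique maximizer of $L_P(\theta):=E_P[\ell_A(X;\theta_A)+\ell_B(X;\theta_B)]$. With all functions evaluated at $\theta^*$, put

$$
d^*(P):=E_P[\ell_A-\ell_B],\qquad \sigma^2(P):=\operatorname{var}_P(\ell_A-\ell_B),\qquad \sigma_k^2(P):=\operatorname{var}_P(\ell_k).
$$

The models are equally close to the true distribution $P_0$ in the KL sense under $H_0:d^*(P_0)=0$. The alternatives are $H_A:d^*(P_0)>0$ and $H_B:d^*(P_0)<0$.

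## 3. The Test Statistic

Let $\hat\theta$ estimate $\theta^*$, and let $\hat\sigma^2,\hat\sigma_A^2,\hat\sigma_B^2$ be the sample variances, with divisor $n$, of $\ell_A-\ell_B$, $\ell_A$ and $\ell_B$ at $\hat\theta$. Set $\omega_i(\varepsilon):=1$ for odd $i$ and $\omega_i(\varepsilon):=1+\varepsilon$ for even $i$. For a regularization parameter $\hat\varepsilon_n$, SW's statistic is $\tilde t_n:=\sqrt n\,\hat{\tilde d}/\hat{\tilde\sigma}$, where

$$
\hat{\tilde d}:=\frac1n\sum_{i=1}^n\Big[\omega_i(\hat\varepsilon_n)\ell_A(X_i;\hat\theta_A)-\omega_{i+1}(\hat\varepsilon_n)\ell_B(X_i;\hat\theta_B)\Big],\qquad
\hat{\tilde\sigma}^2:=(1+\hat\varepsilon_n)\hat\sigma^2+\frac{\hat\varepsilon_n^2}{2}(\hat\sigma_A^2+\hat\sigma_B^2).
$$

The test of nominal level $\alpha\in(0,1)$ rejects when $|\tilde t_n|$ exceeds the normal quantile $z_{1-\alpha/2}$.

To see the statistic as a ratio in the plane, define

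$$
a_i:=\begin{pmatrix}1\\(-1)^i\end{pmatrix},\qquad
R(\varepsilon):=\begin{pmatrix}1+\varepsilon/2&-(1+\varepsilon/2)\\ \varepsilon/2&\varepsilon/2\end{pmatrix}.
$$

For every $v=(v_A,v_B)'$, multiplying out gives

$$
a_i'R(\varepsilon)v=\omega_i(\varepsilon)v_A-\omega_{i+1}(\varepsilon)v_B,\qquad
\|R(\varepsilon)v\|^2=(1+\varepsilon)(v_A-v_B)^2+\frac{\varepsilon^2}{2}\|v\|^2. \tag{1}
$$

For a list $y=(y_1,\dots,y_n)$ of vectors in $\mathbb R^2$ with mean $\bar y$, let

$$
S(y):=\sum_{i=1}^n a_i'y_i,\qquad V(y):=\Big(\sum_{i=1}^n\|y_i-\bar y\|^2\Big)^{1/2}.
$$

The map $S$ is linear, and $V$ is a seminorm bounded by $(\sum_i\|y_i\|^2)^{1/2}$. By (1), for any $m\in\mathbb R^2$ the vectors $\hat Y_i:=R(\hat\varepsilon_n)(\ell(X_i;\hat\theta)-m)$ satisfy $V(\hat Y)=\sqrt n\,\hat{\tilde\sigma}$ and

$$
\tilde t_n=\frac{S(\hat Y)+n(1+\hat\varepsilon_n/2)(m_A-m_B)}{V(\hat Y)}. \tag{2}
$$

We work under the following conditions.

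**Assumption 1.** $\Theta$ is compact, and $\ell(x;\cdot)$ is twice continuously differentiable for each $x$.

**Assumption 2.** The sample is iid from $P_0$, the point $\theta^*$ is interior to $\Theta$, $E_{P_0}g(X;\theta^*)=0$, and $E_{P_0}G(X;\theta^*)$ is invertible. In addition, either (a) $\hat\theta$ is a maximum likelihood estimator, or (b) $\hat g(\hat\theta)=O_p(n^{-1/2})$ and $\theta^*$ is the only zero of $E_{P_0}g(X;\cdot)$ in $\Theta$.

**Assumption 3.** $\sigma_A^2(P_0)+\sigma_B^2(P_0)>0$ and $E_{P_0}\big[\|\ell(X;\theta^*)\|^4+\|g(X;\theta^*)\|^2+F(X)\big]<\infty$.

**Assumption 4.** $\hat\varepsilon_n-\varepsilon_n=O_p(n^{-1/2})$ for a bounded, positive, nonrandom sequence $\varepsilon_n$ with $n\varepsilon_n^4\to\infty$.

SW's hypotheses imply these. Assumption 1 is their Assumption 2. Assumption 2, with option (a), follows from their Assumption 3 and their choice of estimator. Assumption 3 follows from their Assumptions 1 and 4, and Assumption 4 from their Assumption 5. The next result therefore contains their Theorem 1.

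**Theorem 1.** *Let Assumptions 1–4 hold. Then $\tilde t_n\to_d N(0,1)$ under $H_0$, $\tilde t_n\to_p+\infty$ under $H_A$, and $\tilde t_n\to_p-\infty$ under $H_B$.*

*Remark 1.* SW take $\hat\theta$ to be the maximum likelihood estimator, but mention that $\hat g(\hat\theta)=o_p(1)$ could serve in principle. Some rate, such as the one in option (b), is necessary. Let $P_0=N(0,1)$, let both models be $N(\theta_k,1)$, and take $\hat\theta_A=\bar X+n^{-1/8}$, $\hat\theta_B=\bar X$ and $\hat\varepsilon_n=1$. Then $\hat{\tilde d}=-\tfrac34n^{-1/4}+O_p(n^{-1/2})$ and $\hat{\tilde\sigma}^2\to_p\tfrac12$, so $\tilde t_n\to_p-\infty$ under the null.

## 4. Large Sample Properties of the Test

Theorem 1 and the two theorems below follow from one expansion, in which the distribution may vary with $n$.

**Proposition 1.** *Let the $n$th sample be iid from $P_n$, and let Assumptions 1 and 4 hold. Suppose there are nonrandom points $\theta_n$ and constants $\kappa,M>0$ such that, with $d^*$ and all variances evaluated at $\theta_n$:*

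1. *the ball of radius $\kappa$ about $\theta_n$ lies in $\Theta$, and $E_{P_n}g(X;\theta_n)=0$;*
2. *$\sigma_A^2(P_n)+\sigma_B^2(P_n)\ge1/M$ and $E_{P_n}\big[\|\ell(X;\theta_n)\|^4+\|g(X;\theta_n)\|^2+F(X)\big]\le M$;*
3. *$\hat\theta-\theta_n=O_p(n^{-1/2})$.*

*Then $\tilde t_n=T_n+(1+o_p(1))\lambda_n$, where $T_n\to_dN(0,1)$ and*

$$
\lambda_n:=\frac{\sqrt n\,(1+\varepsilon_n/2)\,d^*(P_n)}{\tau_n},\qquad
\tau_n^2:=(1+\varepsilon_n)\sigma^2(P_n)+\frac{\varepsilon_n^2}{2}\big(\sigma_A^2(P_n)+\sigma_B^2(P_n)\big). \tag{3}
$$

### 4.1. Uniformity

We first restate the class in SW's Definition 2. In this class, $\theta^*(P)$ is specified as the zero of the expected score.

**Definition 1.** Fix $\delta,\kappa>0$, $0<\underline M\le\overline M<\infty$, and a continuous increasing function $\eta$ that vanishes only at $0$. Consider these conditions on a distribution $P$:

- (i) $E_Pg(X;\cdot)$ has a unique zero $\theta^*(P)$, the ball of radius $\kappa$ about it lies in $\Theta$, and $\inf_{\|\theta-\theta^*(P)\|\ge r}\|E_Pg(X;\theta)\|>\eta(r)$ for every $r>0$.
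- (ii) At $\theta^*(P)$, the moments $E_P|\ell_k|^{4+\delta}$ and $E_P\|\nabla\ell_k\|^{2+\delta}$, $k=A,B$, are at most $\overline M$.
- (iii) A function of $x$ with $P$-mean at most $\overline M$ bounds the norms of $\ell_k$, $\nabla\ell_k$, $\nabla^2\ell_k$ and $\ell_k\nabla\ell_j$, $j,k=A,B$, throughout $\Theta$.
- (iv) At $\theta^*(P)$, the eigenvalues of $-E_PG$ and of the variances of $\ell_k$, $\ell_k^2$ and $\nabla\ell_k$, $k=A,B$, lie in $[\underline M,\overline M]$.
- (v) At $\theta^*(P)$, we have $|\ell_A-\ell_B|\le D\cdot(E_P[(\ell_A-\ell_B)^2])^{1/2}$ on $\mathcal X$, for a function $D$ with $E_P|D|^{2+\delta}\le\overline M$.

SW's class $\mathcal P$ is defined by (i)–(v). The larger class $\mathcal P^+$ is defined by (i)–(iv).

SW print (iv) with $E_PG$ in place of $-E_PG$, evidently a sign slip. Our proofs use only the bound on the inverse, and the counterexample below covers both signs.

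**Assumption 5.** $\mathcal Q\subset\mathcal P^+$, and along every sequence $\{P_n\}$ in $\mathcal Q$: (i) Assumption 4 holds, with $\varepsilon_n$ allowed to depend on the sequence; (ii) $\hat\theta-\theta^*(P_n)=O_p(n^{-1/2})$.

Part (i) is SW's Assumption 6, and part (ii) is our addition. To give primitive conditions for it, let $w_r(x):=\sup_{\|\theta-\vartheta\|\le r}\|h(x;\theta)-h(x;\vartheta)\|$. By Lemma 1 below, part (ii) holds if $\hat g(\hat\theta)=O_p(n^{-1/2})$ along every sequence in $\mathcal Q$ and

$$
\lim_{c\to\infty}\sup_{P\in\mathcal Q}E_P[F\,1\{F>c\}]=0,\qquad \lim_{r\to0}\sup_{P\in\mathcal Q}E_P\,w_r=0. \tag{4}
$$

For example, (4) holds if $\Theta$ is convex and $\ell$ and its first three derivatives have an envelope whose $(1+\delta)$th moment is bounded over $\mathcal Q$.

**Theorem 2.** *Let Assumptions 1 and 5 hold, and let $\mathcal Q_0:=\{P\in\mathcal Q:d^*(P)=0\}$ be nonempty. Then*

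$$
\lim_{n\to\infty}\ \sup_{P\in\mathcal Q_0}\big|P(|\tilde t_n|>z_{1-\alpha/2})-\alpha\big|=0 .
$$

SW's Theorem 2 asserts that the largest null rejection probability over $\mathcal P$ tends to $\alpha$, without Assumption 5(ii). That assertion fails.

**Proposition 2.** *There are two one-parameter models satisfying Assumption 1, a choice of the constants and of $\eta$ in Definition 1, and a sequence $\{P_n\}$ in $\mathcal P$ with $d^*(P_n)=0$, such that $\tilde t_n\to_p\infty$ under $P_n$ when $\hat\theta$ is the maximum likelihood estimator and $\hat\varepsilon_n=n^{-1/6}$.*

*Remark 2.* Definition 1 bounds the curvature away from zero only at $\theta^*(P)$. In the example, this curvature is confined to a shrinking neighborhood, outside which the likelihood is nearly flat. The example uses an admissible deterministic regularization parameter. We make no claim that it defeats the data-driven choice in SW's Section 6.

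### 4.2. Local Power

The term $\lambda_n$ in (3) determines power against alternatives that approach the null.

**Theorem 3.** *Let Assumptions 1 and 5 hold, and let $\{P_n\}$ be a sequence in $\mathcal Q$ with $\lambda_n\to\tilde\lambda\in[-\infty,\infty]$. Under $P_n$, $\tilde t_n\to_dN(\tilde\lambda,1)$ if $\tilde\lambda$ is finite, and $\tilde t_n\to_p\tilde\lambda$ otherwise.*

This is the limit in SW's Theorem 3. Here too Assumption 5(ii) cannot simply be deleted. The sequence constructed for Proposition 2 has constant pseudo-true values, variances and covariance, so it is one of their local sequences, with $\tilde\lambda=0$.

## 5. Extensions

For a fixed distribution, the same proof allows the regularization parameter to vanish faster than SW require.

**Corollary 1.** *Theorem 1 remains true when $n\varepsilon_n^4\to\infty$ in Assumption 4 is weakened to $n\varepsilon_n^2\to\infty$.*

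## Supplementary Materials

### S.1. Proofs

We use Lyapounov's theorem in the following form (Billingsley 1995, Theorem 27.3). If each row of a triangular array consists of independent centered variables whose variances sum to one and whose fourth moments sum to $o(1)$, then the row sums converge in distribution to $N(0,1)$.

**Proof of Proposition 1.** Write $\ell_i:=\ell(X_i;\theta_n)$, $g_i:=g(X_i;\theta_n)$, $R:=R(\varepsilon_n)$ and $\hat R:=R(\hat\varepsilon_n)$. Take $m:=E\ell_i$ in (2), and put $Y_i:=R(\ell_i-m)$ and $s_n:=\sqrt n\,\tau_n$.

*Step 1: known parameters.* The $Y_i$ are iid and centered, with bounded fourth moments. By (1), $E\|Y_1\|^2=\tau_n^2\ge\varepsilon_n^2/(2M)$. Hence

$$
s_n\to\infty,\qquad \rho_n:=\frac{E\|Y_1\|^4}{n\tau_n^4}=O\Big(\frac1{n\varepsilon_n^4}\Big)\to0. \tag{5}
$$

Since $\sum_ia_ia_i'=nI$, the variances of the terms $a_i'Y_i/s_n$ sum to one. Their fourth moments sum to at most $4\rho_n$, so Lyapounov's theorem applies. Next, $V(Y)^2/s_n^2=\sum_i\|Y_i\|^2/s_n^2-\|\bar Y\|^2/\tau_n^2$. The first term has mean one and variance at most $\rho_n$, and the second has mean $1/n$. Therefore

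$$
S(Y)/s_n\to_dN(0,1),\qquad V(Y)/s_n\to_p1. \tag{6}
$$

*Step 2: estimated parameters.* Let $\Delta:=\hat\theta-\theta_n$, and let $K$ be the $2\times p$ block-diagonal matrix with blocks $\Delta_A'$ and $\Delta_B'$. Define $e_i$ by $\ell(X_i;\hat\theta)=\ell_i+Kg_i+e_i$. With probability tending to one, $\|\Delta\|<\kappa$, and then Taylor's theorem gives $\|e_i\|\le\|\Delta\|^2F(X_i)$ for all $i$. By Markov's inequality, $\sum_i\|e_i\|=O_p(1)$. Now

$$
\hat Y_i-Y_i=C\xi_i+\hat Re_i,\qquad \xi_i:=\begin{pmatrix}\ell_i-m\\ g_i\end{pmatrix},\qquad C:=\big(\hat R-R,\ \ \hat RK\big)=O_p(n^{-1/2}).
$$

Because $S$ is linear and $V$ is a seminorm,

$$
\begin{aligned}
|S(\hat Y)-S(Y)|&\le\sqrt2\,\|C\|\Big(\Big\|\sum_{i\text{ odd}}\xi_i\Big\|+\Big\|\sum_{i\text{ even}}\xi_i\Big\|\Big)+\sqrt2\,\|\hat R\|\sum_i\|e_i\|,\\
|V(\hat Y)-V(Y)|&\le\|C\|\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}+\|\hat R\|\sum_i\|e_i\|.
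\end{aligned}
$$

The $\xi_i$ are iid and centered, so each of the three expressions involving them has second moment at most $nE\|\xi_1\|^2=O(n)$. Both right-hand sides are thus $O_p(1)$. As $s_n\to\infty$, (6) holds with $\hat Y$ in place of $Y$. The claim follows with $T_n:=S(\hat Y)/V(\hat Y)$, since (2) reads

$$
\tilde t_n=T_n+\frac{1+\hat\varepsilon_n/2}{1+\varepsilon_n/2}\cdot\frac{s_n}{V(\hat Y)}\cdot\lambda_n .\qquad\blacksquare
$$

**Proof of Theorem 1.** Take $P_n=P_0$ and $\theta_n=\theta^*$. Conditions 1 and 2 of Proposition 1 hold by Assumptions 2 and 3.

For condition 3, note that $w_r\le2F$ and that $w_r\to0$ pointwise as $r\to0$, by uniform continuity. Dominated convergence gives (4) for $\mathcal Q=\{P_0\}$, and hence the continuity of $E_{P_0}h(X;\cdot)$. On the compact set $\Theta$, a unique maximizer or zero of a continuous function is separated in the sense of Lemma 1. That lemma gives condition 3.

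Under $H_0$, $\lambda_n=0$. Otherwise $\lambda_n$ diverges with the sign of $d^*(P_0)$, because $\tau_n$ is bounded. ∎

**Proof of Theorems 2 and 3.** Along any sequence in $\mathcal Q$, Definition 1(i)–(iv) and Assumption 5 give the hypotheses of Proposition 1 with $\theta_n=\theta^*(P_n)$. This proves Theorem 3. For Theorem 2, choose $P_n\in\mathcal Q_0$ attaining the displayed supremum to within $1/n$, and apply Theorem 3 with $\lambda_n=0$. ∎

**Proof of Proposition 2.** *The models.* Let $\mathcal X=\mathbb Z$, with $\mu\{0\}=1$ and $\mu\{x\}=2^{-|x|-1}$ otherwise, so that the nonzero integers have total mass one. Let $\Theta_A=\Theta_B=[-1,1]$, $c_A=1$ and $c_B=2$. Define $\beta(u):=1-\max(1-u^2,0)^3$. This function is twice continuously differentiable, takes values in $[0,1]$, and equals one for $|u|\ge1$. It satisfies $\beta(0)=\beta'(0)=0$, $\beta''(0)=6$ and $u\beta'(u)\ge0$. For $x\ne0$, set

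$$
\ell_k(x;t):=-5+\psi_k(x;t),\qquad \psi_k(x;t):=\operatorname{sgn}(x)(1+t)-\frac{t^6}{6}-\frac{c_k}{x^2}\,\beta(xt).
$$

Give the remaining mass to zero: $f_k(0;t):=1-\sum_{x\neq0}f_k(x;t)\mu\{x\}$. Since $|\psi_k|<9/2$, this is at least $1-e^{-1/2}$. The first two $t$-derivatives of $\psi_k$ are bounded uniformly in $x$, so the series may be differentiated twice termwise. Hence Assumption 1 holds, and Definition 1(iii) holds with a constant envelope.

*The distributions.* Let $P_n$ be uniform on $\{-j,j\}$, where $j:=\lceil n^{5/16}\rceil$. The expected score of model $k$ is $-t^5-c_k\beta'(jt)/j$. It has the sign of $-t$ and absolute value at least $|t|^5$. So $\theta^*=0$ is both the unique zero and the unique maximizer, and (i) holds with $\kappa=1/2$ and $\eta(r)=r^5/6$.

At $\theta^*$, the two densities coincide everywhere, which gives (v) and $d^*(P_n)=0$. The variances of $\ell_k$, $\ell_k^2$ and $\nabla\ell_k$ there are $1$, $100$ and $1$, and the Hessians equal $-6c_k$. Thus $P_n\in\mathcal P$ for all $n$, with $\delta=\underline M=1$ and a sufficiently large $\overline M$.

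*The estimators.* Let $Z_i:=\operatorname{sgn}(X_i)$. The estimator $\hat\theta_k$ maximizes

$$
q_k(t):=t\bar Z-t^6/6-c_kj^{-2}\beta(jt).
$$

For $|t|\le1/j$, we have $q_k(t)\le|\bar Z|/j=O_p(n^{-13/16})$. For $|t|\ge1/j$, $q_k$ agrees with $t\bar Z-t^6/6-c_kj^{-2}$. The latter function has the unique maximizer $u:=\bar Z^{1/5}$, the real fifth root, and the maximum $\frac56|\bar Z|^{6/5}-c_kj^{-2}$.

Since $\sqrt n\bar Z\to_dN(0,1)$, the quantities $|u|$ and $|\bar Z|^{6/5}$ have exact orders $n^{-1/10}$ and $n^{-3/5}$ in probability. The first dominates $1/j$. The second dominates both $j^{-2}\sim n^{-5/8}$ and $n^{-13/16}$. With probability tending to one, therefore, $\hat\theta_A=\hat\theta_B=u$, $1/j<|u|<1$ and $\hat g(\hat\theta)=0$.

*The statistic.* On that event, the fitted log-likelihood ratio equals $j^{-2}$ at every observation. So $\hat\sigma=0$ and $\hat\sigma_A^2=\hat\sigma_B^2=(1+u)^2(1-\bar Z^2)$. With $\varepsilon_n=n^{-1/6}$,

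$$
\tilde t_n=\frac{(1+\varepsilon_n/2)\sqrt n\,j^{-2}/\varepsilon_n+(1+u)\,n^{-1/2}\sum_i(-1)^iZ_i}{(1+u)(1-\bar Z^2)^{1/2}}
=n^{1/24}(1+o_p(1)).
$$

Finally, for the sign printed in SW's condition (iv), use $\ell_k=-5-\psi_k$ instead. The Hessians become $+6c_k$, and the other conditions of Definition 1 still hold. The same $\hat\theta$ solves the first-order conditions with probability tending to one, and $\tilde t_n$ changes sign. ∎

**Proof of Corollary 1.** The rate of $\varepsilon_n$ enters the proof of Theorem 1 only through the limits $s_n\to\infty$ and $\rho_n\to0$ in (5). The first holds because $s_n^2\ge n\varepsilon_n^2/(2M)$. Under $P_0$, each coordinate of $Y_1$ is a nonrandom multiple of a fixed centered variable with finite fourth moment. Its fourth moment is therefore at most a fixed constant times its squared variance. So $E\|Y_1\|^4=O(\tau_n^4)$ and $\rho_n=O(1/n)$. ∎

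### S.2. Auxiliary Lemma

The following is the textbook argument for the rate of M- and Z-estimators (Newey and McFadden 1994; van der Vaart 1998, chap. 5), written for a sequence of distributions.

**Lemma 1.** *Let Assumption 1 hold, let the $n$th sample be iid from $P_n$, and let $\mathcal Q=\{P_n\}$ satisfy (4). Suppose that condition 1 of Proposition 1 holds, and that $E_{P_n}\|g(X;\theta_n)\|^2$ and $\|(E_{P_n}G(X;\theta_n))^{-1}\|$ are bounded. Suppose also that one of the following holds:*

- *(a) $\hat\theta$ is a maximum likelihood estimator, and $\inf_n\inf_{\|\theta-\theta_n\|\ge r}[L_{P_n}(\theta_n)-L_{P_n}(\theta)]>0$ for every $r>0$;*
- *(b) $\hat g(\hat\theta)=O_p(n^{-1/2})$, and $\inf_n\inf_{\|\theta-\theta_n\|\ge r}\|E_{P_n}g(X;\theta)\|>0$ for every $r>0$.*

*Then $\hat\theta-\theta_n=O_p(n^{-1/2})$.*

**Proof.** Let $U_n(\theta):=\|\hat h(\theta)-E_{P_n}h(X;\theta)\|$. Splitting $h$ according to whether $F\le c$ gives $EU_n(\theta)\le c/\sqrt n+2E_{P_n}[F1\{F>c\}]$, so $EU_n(\theta)\to0$ for each $\theta$ by (4). For a finite $r$-net $\Theta_r\subset\Theta$,

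$$
E\sup_{\theta\in\Theta}U_n(\theta)\le\sum_{\theta\in\Theta_r}EU_n(\theta)+2E_{P_n}w_r .
$$

Letting $n\to\infty$ and then $r\to0$ shows that $\sup_\Theta U_n\to_p0$.

In case (a), it follows that $L_{P_n}(\theta_n)-L_{P_n}(\hat\theta)\to_p0$. In case (b), it follows that the expected score, evaluated at $\hat\theta$, tends to zero in probability. Either way, separation gives $\Delta:=\hat\theta-\theta_n\to_p0$. So $\|\Delta\|<\kappa$ with probability tending to one. On that event, $\hat g(\hat\theta)=0$ in case (a), and in both cases

$$
\hat g(\hat\theta)-\hat g(\theta_n)=\Big(\int_0^1\nabla_\theta\hat g(\theta_n+t\Delta)\,dt\Big)\Delta .
$$

The left-hand side is $O_p(n^{-1/2})$, by Chebyshev's inequality for $\hat g(\theta_n)$. By the uniform convergence and the second part of (4), the matrix on the right equals $E_{P_n}G(X;\theta_n)+o_p(1)$. It is therefore invertible with probability tending to one, with inverse $O_p(1)$. ∎

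## References

Billingsley, P. (1995), *Probability and Measure* (3rd ed.), New York: Wiley.

Brück, F., Fermanian, J.-D., and Min, A. (2024), "Distribution Free Tests for Model Selection Based on Maximum Mean Discrepancy with Estimated Parameters," arXiv:2305.07549.

Hsu, Y.-C., and Shi, X. (2017), "Model-Selection Tests for Conditional Moment Restriction Models," *Econometrics Journal*, 20, 52–85.

Lehmann, E. L., and Romano, J. P. (2005), *Testing Statistical Hypotheses*, New York: Springer.

Liao, Z., and Shi, X. (2020), "A Nondegenerate Vuong Test and Post Selection Confidence Intervals for Semi/Nonparametric Models," *Quantitative Economics*, 11, 983–1017.

Newey, W. K., and McFadden, D. (1994), "Large Sample Estimation and Hypothesis Testing," in *Handbook of Econometrics* (Vol. IV), Amsterdam: Elsevier, chap. 36.

Schennach, S. M., and Wilhelm, D. (2017), "A Simple Parametric Model Selection Test," *Journal of the American Statistical Association*, DOI: 10.1080/01621459.2016.1224716.

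Shi, X. (2015), "A Nondegenerate Vuong Test," *Quantitative Economics*, 6, 85–121.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, New York: Cambridge University Press.

Vuong, Q. H. (1989), "Likelihood Ratio Tests for Model Selection and Non-nested Hypotheses," *Econometrica*, 57, 307–333.

Whang, Y.-J., and Andrews, D. W. K. (1993), "Tests of Specification for Parametric and Semiparametric Models," *Journal of Econometrics*, 57, 277–318.

White, H. (1982), "Maximum Likelihood Estimation of Misspecified Models," *Econometrica*, 50, 1–25.

Yatchew, A. J. (1992), "Nonparametric Regression Tests Based on Least Squares," *Econometric Theory*, 8, 435–451.
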